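\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,cite}
\allowdisplaybreaks
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mQ{{\mathbb Q}}
\def\cE{{\mathcal E}}
\def\ale{\alpha_{le}}
\def\scr{{\rm sc}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\par\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Binary perceptrons with smooth balanced weights -- polynomial time sampling up to the local entropy threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

\cite{Sto25a} developed a large deviation interpolation for computing \emph{local entropies} (LE) and left open whether LE provably governs algorithmic hardness. We address the sampling version of this question for Gaussian binary perceptrons whose constraints carry a smooth, strictly positive, and balanced (for example, even) weight $\varphi$. Let $\ale(\varphi)$ be the explicit constraint density at which the replica symmetric LE around a typical configuration acquires a nontrivial stationary point, also known as the dynamical threshold. For \emph{every} $\alpha<\ale$, we show that a polynomial time algorithm built from Metropolis runs samples the Gibbs measure with vanishing \emph{total variation} error and computes the partition function up to a factor $1+o(1)$. For $\alpha>\ale$, as long as the free energy equals its annealed value, the LE of typical configurations breaks down on an interval of overlaps, the Metropolis chain is trapped for an exponential time, and no stable algorithm samples.

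\vspace*{0.2in}\noindent{\bf Index Terms: Binary perceptron; local entropy; sampling; dynamical threshold; large deviations}.

\section{Introduction}

In \cite{Sto25a} the fully lifted interpolation of bilinearly indexed processes was extended so that it can reach local entropies, that is, exponential counts of solutions at a given overlap with a reference point (see \cite{Sto25b} for evaluations). The motivation comes from the binary perceptron. Its typical solutions are isolated at every density \cite{PX21,ALS21,GL26}, and yet fast algorithms do find solutions \cite{KR98,ALS22}. The explanation proposed in \cite{Bald15,Bald16} is that algorithms work within a reweighted, exponentially smaller ensemble, and that they remain effective while the LE of that ensemble is well behaved. Whether a link of this kind can be proved is the question with which \cite{Sto25a} ends.

\subsection{The connection with sampling}

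Let $A$ be an $m\times n$ matrix with i.i.d. ${\mathcal N}(0,1/n)$ entries, $m=\lfloor\alpha n\rfloor$, and let $g,g'$ denote independent standard normals. A nonconstant weight $\varphi>0$ is \emph{admissible} if $\log\varphi$ and each of its derivatives are bounded, and
\begin{equation}\label{eq:adm}
\mE\varphi(g)=1,\qquad \mE g\varphi(g)=0.
\end{equation}
The first condition is a normalization. The second (balance) holds for all even weights. We study
\begin{equation}
Z=2^{-n}\sum_{x\in\{\pm1\}^n}\prod_{j=1}^m\varphi((Ax)_j),\qquad \pi_A(x)=\frac{1}{2^nZ}\prod_{j=1}^m\varphi((Ax)_j).
\end{equation}
With $\varphi_s(z)=\mE\varphi(z+\sqrt sg)$ and $\psi_s=\log\varphi_s$, set
\begin{equation}\label{eq:ale}
I(q)=\mE\frac{\varphi_{1-q}'(\sqrt qg)^2}{\varphi_{1-q}(\sqrt qg)},\qquad F(r)=\mE\tanh(r+\sqrt rg),\qquad \ale=\inf_{0<q<1}\frac{F^{-1}(q)}{I(q)}.
\end{equation}
The replica symmetric LE at overlap $\bar\delta$ from a reference drawn from $\pi_A$ (the Franz--Parisi potential \cite{FP95}) is the extremum over $q,r,\nu$ of
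\[
\mE\log2\cosh(\nu+\sqrt rg)-\nu\bar\delta-\tfrac r2(1-q)+\alpha\mE\varphi(g')\psi_{1-q}\Big(\bar\delta g'+\sqrt{q-\bar\delta^2}g\Big).
\]
A point with $q=\bar\delta$ and $\nu=r$ is stationary in all four variables exactly when $r=\alpha I(q)$ and $q=F(r)$. Solutions with $q>0$ first appear at $\ale$. This formula only explains the name and is not used in the proofs.

Statistical physics has long predicted that local dynamics equilibrate up to this density and no further \cite{KT87,KMRSZ07}. We prove the following for every admissible $\varphi$.

\textbf{\emph{(i)}} For $\alpha<\ale$, $\pi_A$ can be sampled in total variation in polynomial time (Theorem \ref{thm:below}). The degree of the polynomial depends on $\varphi$ and $\alpha$.

\textbf{\emph{(ii)}} For $\alpha>\ale$, provided that $\frac1n\log Z\to0$, the LE of typical configurations has a gap, the Metropolis chain is trapped, and stable samplers fail (Theorem \ref{thm:above}).

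Part \textbf{\emph{(i)}} is the main contribution. The closest earlier samplers for dense mean field models rest on stochastic localization, either as the algorithm \cite{EMS22,HMP24,DSBL25} or as the tool for analyzing annealing \cite{HMRW25}. In our notation, that route needs the solution of $q=F(t+\alpha I(q))$ to have no jump at \emph{any} $t\geq0$. When the transition is discontinuous, it therefore stops strictly before the dynamical threshold \cite{GDKZ24,HMP24}. Our condition involves $t=0$ only. We know of no earlier polynomial time sampler proved to reach a discontinuous dynamical threshold in a perceptron or a $p$-spin model.

The proof never bounds a mixing time. It shows only that a polynomially long Metropolis run in equilibrium reduces the squared overlap with its starting point to $O(1/n)$. After the preparations of Section \ref{sec:cav}, a large deviation argument on $O(\log n)$ deleted rows and columns excludes large overlaps (Section \ref{sec:large}), and a linear recursion reaches the scale $1/n$ (Section \ref{sec:small}). Sections \ref{sec:below} and \ref{sec:above} prove the two theorems, and Section \ref{sec:prac} turns to hard constraints.

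\section{Planted systems and their cavities}\label{sec:cav}

For vectors of any length we write $\langle v,w\rangle=v^Tw/n$ and $\|v\|^2=\langle v,v\rangle$, and keep $|v|$ for the Euclidean norm. Constants $c,C>0$ do not depend on $n$, which is always large.

Let $(\omega_t)_{t\leq1}$ be a Brownian motion whose law is reweighted by $\varphi(\omega_1)$. Then $\psi_{1-t}'(\omega_t)$ is a martingale with second moment $I(t)$. Similarly, if $(h_r)$ is a Brownian motion whose drift is a uniform sign $\xi$, then $\tanh h_r=\mE[\xi|h_r]$ is a martingale with second moment $F(r)$. Thus $I$ and $F$ are nondecreasing. They are smooth, $I(0)=F(0)=0$, $F'>0$, $F'(0)=1$, and $I'(0)=c_2^2$, where $c_2=\mE\varphi''(g)$. Hence
\begin{equation}\label{eq:cond}
\alpha<\ale\quad\Longrightarrow\quad\alpha c_2^2<1\quad\mbox{and}\quad F(\alpha I(q))<q\ \mbox{ for }0<q\leq1.
\end{equation}

\emph{System} $(l,k)$ has an $l\times k$ matrix $A$ with ${\mathcal N}(0,1/n)$ entries, spins $x\in\{\pm1\}^k$, weight $\varphi_{1-k/n}$, and Gibbs measure $\pi$. Its \emph{planted law} $\mQ$ (compare \cite{AC08}) has density $\prod_j\varphi_{1-k/n}((Ax)_j)$ with respect to Gaussian $A$ and uniform $x$. Under $\mQ$, $x$ has law $\pi$ given $A$, and the rows are i.i.d. given $x$. Deleting rows or columns gives the planted law of the smaller system. We set $u(x)=\psi'_{1-k/n}(Ax)$, applied coordinatewise. A statement about \emph{all systems} holds uniformly over $l\leq\alpha n$ and $n-C_0\log n\leq k\leq n$, for any $C_0$ fixed in advance.

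The Metropolis chain moves from $x$ to $x^i$ (spin $i$ flipped) at rate $r_i(x)=\min\{1,\pi(x^i)/\pi(x)\}$. Its generator is $-L$, and its Dirichlet form is $\cE(f,f')=\pi(fLf')$, with $\cE(f)=\cE(f,f)$. The kernel $P_\lambda=(1+\lambda L)^{-1}$ runs the chain for an exponential time of mean $\lambda$. Given $(A,x)$, the points $S,S^1,S^2,\dots$ are independent draws from $P_\lambda(x,\cdot)$. For $x\sim\pi$, the spectral theorem gives
\begin{gather}
\pi(fP_\lambda f)=\pi((P_\lambda f)^2)+\lambda\cE(P_\lambda f),\qquad \mE(f(x)-f(S))^2\leq2\lambda\cE(f),\label{eq:spec}\\
\mE\langle v(S^1),v(S^2)\rangle^p\leq\mE\langle v(x),v(S)\rangle^p.\label{eq:psd}
\end{gather}
Here $v$ is any vector valued function and $p$ any positive integer. Inequality (\ref{eq:psd}) is $P_\lambda^2\preceq P_\lambda$ applied to the entries of $v^{\otimes p}$.

\subsection{Deleting rows or columns}

As in the cavity method \cite{Tal11}, delete either $K$ rows or $K$ columns, $K=O(\log n)$, and call them $b_1,\dots,b_K$. Objects of the remaining system carry a prime, and $\sigma$ denotes the deleted spins, if any. Under $\mQ'$, with expectation $\mE'$, the pair $(A',x')$ is planted, while the $b_i$ are Gaussian and $\sigma$ is uniform, all independently. Put
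\[
W=\frac{d\mQ}{d\mQ'},\qquad h_i=b_i^Tv,\qquad v=\begin{cases}x' & \mbox{(rows deleted)},\\ u'(x') & \mbox{(columns deleted)}.\end{cases}
\]
With $s=1-k/n$, we have $W=\prod_i\varphi_s(h_i)$ for rows. For columns,
\begin{equation}\label{eq:W}
\log W=\sum_{j\leq l}\big(\psi_s(z_j+d_j)-\psi_{s+K/n}(z_j)\big),\qquad z=A'x',\quad d=\sum_i\sigma_ib_i.
\end{equation}
Under $\mQ'$ the $d_j$ are i.i.d. ${\mathcal N}(0,K/n)$, so each $j$ contributes a factor $1+O(K/n)$ to any moment of $W$. In both cases,
\begin{equation}\label{eq:mom}
\mE'W^p\leq e^{C_pK}\quad\mbox{for every real }p.
\end{equation}
Let $W_0=\prod_ie^{\sigma_ih_i-\|v\|^2/2}$. Expanding (\ref{eq:W}) with $2\partial_s\psi_s=\psi_s''+\psi_s'^2$ gives
\[
\log\frac W{W_0}=\sum_j\Big(\tfrac12\psi''_{s+K/n}(z_j)(d_j^2-K/n)+O\big(|d_j|^3+(K/n)^{3/2}\big)\Big),
\]
whose $L^p(\mQ')$ norms are $O(K^{3/2}n^{-1/2})$. By (\ref{eq:mom}) and Cauchy--Schwarz, for columns we obtain
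\begin{equation}\label{eq:W0}
\mQ(W>2W_0)\leq n^{-C}\ \mbox{ for every }C,\qquad\mE'(W-W_0)^2\leq C/n\ \mbox{ if }K=2.
\end{equation}

\subsection{A long run does not notice a shorter cavity run}

Let $S'\sim P'_{\lambda'}(x',\cdot)$, and let $\tilde x$ be $S'$ completed by fresh uniform spins on the deleted columns. Write $\Delta(x,y)=\|P_\lambda(x,\cdot)-P_\lambda(y,\cdot)\|_{TV}$. We claim that for every $C$ there is $C'$ such that, for all systems,
\begin{equation}\label{eq:slow}
K\leq C\log n,\quad\lambda'\leq n^C,\quad\lambda\geq n^{C'}\qquad\Longrightarrow\qquad\mE_\mQ\Delta(x,\tilde x)\leq n^{-C}.
\end{equation}

The density $f=P_\lambda(\cdot,y)/\pi(y)$ solves $(1+\lambda L)f={\bf 1}_y/\pi(y)$. Pairing with $\log f$ gives
\[
4\lambda\cE(\sqrt f)\leq\lambda\cE(f,\log f)\leq\log f(y)\leq-\log\pi(y).
\]
Multiply by $\pi(y)$ and sum over $y$. Since Hellinger distance dominates total variation, this yields $\mE_\mQ r_i(x)\Delta(x,x^i)^2\leq n/\lambda$. By (\ref{eq:mom}) with column $i$ deleted, $\mE_\mQ\,\pi(x)/\pi(x^i)=O(1)$, so $\mE_\mQ r_i^{-1}=O(1)$. Hence $\mE_\mQ\Delta(x,x^i)=O(\sqrt{n/\lambda})$.

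For any $0\leq X\leq1$, (\ref{eq:mom}) gives $(\mE'X)^2\leq n^{O(1)}\mE_\mQ X$ and $(\mE_\mQ X)^2\leq n^{O(1)}\mE'X$. Both the cavity chain and the resampling of a deleted spin preserve $\mQ'$. The triangle inequality along the path from $x$ to $\tilde x$ then gives
\[
\mE'\Delta(x,\tilde x)\leq(\lambda'+1)\sum_i\mE'\Delta(x,x^i).
\]
Altogether $\mE_\mQ\Delta(x,\tilde x)\leq n^{O(1)}\lambda^{-1/8}$, which proves (\ref{eq:slow}).

\section{Large overlaps -- a large deviation argument}\label{sec:large}

We measure how well $w$ estimates $v$ by the score
\[
\scr(w,v)=2\langle w,v\rangle-\|w\|^2=\|v\|^2-\|v-w\|^2.
\]

\subsection{Prediction from $K$ Gaussian measurements}

A \emph{channel} is a positive continuous function $\chi_t(y,h)$, with $0\leq t\leq t_0$ and $y$ in a finite set of reals, such that
\[
\sum_y\chi_0(y,0)=1,\qquad\mE\chi_t(y,h+\sqrt{t-t'}g)=\chi_{t'}(y,h)\quad\mbox{for }t'\leq t.
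\]
A \emph{measurement} of $v$ is a pair $(b,y)$ with density $\chi_{\|v\|^2}(y,b^Tv)$ with respect to $b\sim{\mathcal N}(0,\frac1n{\rm Id})$ and counting measure. Let $J(t)=\mE(\mE[y|b])^2$ when $\|v\|^2=t$. The function $J$ is nondecreasing, and we extend it as a constant beyond $t_0$. Two channels are needed.

\emph{Columns.} Take $y=\pm1$ and $\chi_t(y,h)=\frac12e^{yh-t/2}$. This is the law described by $W_0$, and $J=F$ on $[0,t_0]$.

\emph{Rows.} Given $\eta>0$, round $\psi_0'(z)$ at random to a finite grid, with probabilities $\mathsf k(y|z)$ that are continuous in $z$ and bounded below, and with mean error at most $\eta$. Take $t_0=1$ and $\chi_t(y,h)=\mE\varphi(z)\mathsf k(y|z)$, where $z=h+\sqrt{1-t}g$. The vector $b$ is then a planted row, and $J\leq I+O(\eta)$.

Let $v$ have a finitely supported law $\rho$ on $\{\|v\|^2\leq t_0\}$. Given $v$, let $(b_i,y_i)_{i\leq K}$ be independent measurements through one of these channels. Let $\hat y\in[-B,B]^K$ be any function of $b_1,\dots,b_K$ and of independent randomness. We show that for every $\eta>0$ there are $\epsilon,D>0$, depending only on $\eta$, $B$, and the channel, such that for all $q\geq0$
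\begin{equation}\label{eq:pred}
\mP\Big(\frac1K\sum_i(2\hat y_iy_i-\hat y_i^2)>J(q+\eta)+\eta\Big)\leq De^{-\epsilon K}+e^{DK}\sup_w\rho(\scr(w,v)>q).
\end{equation}

\step{A deterministic vector}

Suppose that $v=w$ is fixed and $\|w\|^2\leq q+\eta$. With $\bar y_i=\mE[y_i|b_i]$,
\[
2\hat y_iy_i-\hat y_i^2\leq\bar y_i^2+2\hat y_i(y_i-\bar y_i).
\]
Apply Hoeffding's inequality to the first sum, and to the second sum conditionally on the $b_i$. The event in (\ref{eq:pred}) then has probability at most $2e^{-3\epsilon K}$, which fixes $\epsilon$.

Next, consider
\[
\kappa(v,\tilde v,w)=\mE_b\sum_y\frac{\chi_{\|v\|^2}(y,b^Tv)\,\chi_{\|\tilde v\|^2}(y,b^T\tilde v)}{\chi_{\|w\|^2}(y,b^Tw)}.
\]
For both channels this is a continuous function of the Gram matrix, which ranges over a compact set. It equals $1$ when $w$, $v-w$, and $\tilde v-w$ are mutually orthogonal. Choose $\theta\leq\eta/(2\sqrt{t_0})$ such that $\kappa\leq e^\epsilon$ whenever the three inner products are at most $2\sqrt{t_0}\theta$ in absolute value. Set $\delta=e^{-D_0K}$ with $D_0=1+\epsilon+\log\sup\kappa$.

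\step{Splitting a general law}

The following decomposition is in the spirit of pinning \cite{Mon08} and of density restoring partitions \cite{GPW17}. While the unused part of the support has mass at least $\delta$, remove from it a subset ${\mathcal C}$ that maximizes $\rho({\mathcal C})\delta^{r^2/\theta^2}$. Here $r$ is the radius of the smallest ball containing ${\mathcal C}$. Its center $w$ satisfies $\|w\|^2\leq t_0$.

Comparison with the whole unused part shows that $\rho({\mathcal C})\geq\delta^{1+t_0/\theta^2}$, so there are at most $\frac12e^{DK}$ pieces. If $\|e\|=1$, the points of ${\mathcal C}$ with $\langle e,v-w\rangle>\theta$ satisfy $\|v-w-\theta e\|^2\leq r^2-\theta^2$. Maximality therefore gives
\begin{equation}\label{eq:pure}
\rho\big(\langle e,v-w\rangle>\theta\,\big|\,{\mathcal C}\big)\leq\delta\quad\mbox{for all unit }e.
\end{equation}

If $\|w\|^2>q+\eta$, then by (\ref{eq:pure}) at least half of the piece has $\scr(w,v)>q$. The total mass of such pieces is at most the last term of (\ref{eq:pred}).

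For any other piece, compare the law of the $K$ measurements of $v\sim\rho(\cdot|{\mathcal C})$ with the law of $K$ measurements of $w$. The likelihood ratio has second moment $\mE\kappa(v,\tilde v,w)^K$, where $v,\tilde v$ are independent draws from the piece. By (\ref{eq:pure}) this is at most $e^{\epsilon K}+6\delta(\sup\kappa)^K\leq7e^{\epsilon K}$. By Cauchy--Schwarz, the event has conditional probability at most $4e^{-\epsilon K}$. The leftover mass is below $\delta$, and (\ref{eq:pred}) follows.

\subsection{Putting the pieces together}

Call $q>0$ an \emph{$x$-bound} if for every $C$ there is $C'$ such that, for all systems, all $\lambda\geq n^{C'}$, and all functions $w=w(A,S)$,
\[
\mQ(\scr(w,x)>q)\leq n^{-C}.
\]
Define a \emph{$u$-bound} in the same way, with $u(x)$ in place of $x$. Trivially, $1$ is an $x$-bound.

\step{From $x$-bounds to $u$-bounds}

Let $q\leq1$ be an $x$-bound and let $a>I(q)$. We show that $\alpha a$ is a $u$-bound. Clipping $w$ to the range of the entries of $u$ only raises its score, so we take $w$ bounded.

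On the event $\scr(w,u)>\alpha a$, we have $l\geq cn$, and the average of $2w_ju_j-w_j^2$ over all rows exceeds $a$. By Chebyshev's inequality, the average over $K=\lceil C_1\log n\rceil$ randomly chosen rows then exceeds $a-\eta$ with probability at least $1/2$. It is therefore enough to bound the probability of the latter event for each fixed set of $K$ rows.

Delete these rows. By (\ref{eq:slow}) we may replace $S$ by a draw from $P_\lambda(\tilde x,\cdot)$. Now condition on $(A',S')$, and let $\rho$ be the conditional law of $v=x$. The deleted rows, with their labels $y_i$, are measurements of $v$, and $w$ has become a randomized function of these rows alone. By Hoeffding's inequality and $k/n\to1$, the average of $|y_i-u_i|$ is at most $2\eta$ outside an event of probability $e^{-cK}$.

For small $\eta$, (\ref{eq:pred}) thus bounds the probability in question by
\[
e^{-cK}+De^{-\epsilon K}+e^{DK}\sup_{w'}\mQ'\big(\scr(w'(A',S'),x')>q\big),
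\]
plus the error in (\ref{eq:slow}). First choose $C_1$ to make the first two terms polynomially small. Then choose $\lambda'$, a power of $n$, to do the same for the third term, using that $q$ is an $x$-bound. Finally choose $C'$ from (\ref{eq:slow}).

\step{From $u$-bounds to $x$-bounds}

Let $r$ be a $u$-bound. Then every $a>F(r)$ is an $x$-bound, by the same argument with $K$ deleted columns. Now $v=u'(x')$, and the labels are the deleted spins themselves. By (\ref{eq:W0}), their joint law with the deleted columns may be replaced by the column channel, at the cost of a factor $2$ and an additive $n^{-C}$.

\begin{proposition}\label{prop:large}
Let $\varphi$ be admissible and $\alpha<\ale$. For all $\eta,C>0$ there is $C'$ such that, for all systems and all $\lambda\geq n^{C'}$,
\[
\mQ(|\langle x,S\rangle|>\eta)+\mQ(|\langle u(x),u(S)\rangle|>\eta)\leq n^{-C}.
\]
\end{proposition}
\begin{proof}
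By the two steps above, the infimum $q$ of all $x$-bounds satisfies $q\leq F(\alpha I(q))$. So $q=0$ by (\ref{eq:cond}), and every positive number is both an $x$-bound and a $u$-bound. Now take $w=\pm tS$ and $w=\pm tu(S)$ with a small constant $t$.
\end{proof}

\section{Small overlaps -- moving to the scale $1/n$}\label{sec:small}

Keep $\alpha<\ale$, and for system $(l,k)$ set
\[
M_{l,k}(\lambda)=\mE_\mQ\langle x,S\rangle^2,\qquad\hat M_{l,k}(\lambda)=\mE_\mQ\langle u(x),u(S)\rangle^2,\qquad N(f)=\mE_\mQ f(x)f(S).
\]
Exchangeability gives
\begin{equation}\label{eq:exch}
M_{l,k}\leq N(x_1x_2)+1/n,\qquad\hat M_{l,k}\leq\alpha^2N(u_1u_2)+C/n.
\end{equation}
We treat the two cases together.
\begin{itemize}
\item For $f=x_1x_2$, delete two columns and set $p(h)=e^{-\|v\|^2/2}\cosh h$ and $p_2=1$.
\item For $f=u_1u_2$, delete two rows and set $p=\varphi_{1-k/n}$ and $p_2=c_2$.
\end{itemize}
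In both cases $\mE p(h)=1$, $\mE p'(h)=0$, and $\mE p''(h)=p_2$ for $h\sim{\mathcal N}(0,\|v\|^2)$. Let $R=\langle v(x'),v(S')\rangle$ and $M'=\mE'R^2$. We show that for every $\eta>0$ there are $\Lambda,C,C'$ such that
\begin{equation}\label{eq:step}
\lambda'\geq n^{C'},\quad\lambda\geq\Lambda\lambda'\qquad\Longrightarrow\qquad N(f)\leq(p_2^4+\eta)M'+C/n.
\end{equation}
This will be iterated $O(\log n)$ times, so it is essential that $\Lambda$ is a constant.

\subsection{Comparing the Dirichlet forms}

Write $N=N(f)$ and $H=P_\lambda f$. We may assume $N\geq1/n$ and $\lambda\geq n$. By (\ref{eq:spec}),
\[
N=\mE_\mQ fH=\mE_\mQ H^2+\lambda\mE_\mQ\cE(H).
\]
Let ${\mathcal G}$ be the event that $\|A\|_{op}\leq C$ and $\max_i\sum_jA_{ji}^4\leq C/n$. Given $x$, the rows are independent and have bounded densities with respect to the Gaussian law, so $\mQ({\mathcal G}^c)\leq n^{-2}$. Let $\bar W$ be the average of $W$ over $\sigma$, and set $\bar H={\bf 1}_{\mathcal G}\mE_\mQ[H|A,x']$. We claim that
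\begin{equation}\label{eq:cmp}
\bar W\geq c\ \mbox{ on }{\mathcal G},\qquad\mE'\cE'(\bar H)+\mE_\mQ{\bf 1}_{\mathcal G}(H-\bar H)^2\leq CN/\lambda.
\end{equation}
For rows this is immediate, since $W$ is bounded above and below.

For columns, work on ${\mathcal G}$ and write $V_\sigma(x')$ for (\ref{eq:W}), viewed as a smooth function of $x'$. Since $|d|\leq C$, we have $|V_\sigma+V_{-\sigma}|\leq C$. Thus $\bar W\geq c$, and the conditional law $\pi(\sigma|x')$ of the two spins is within constant factors of a product measure. A single Metropolis spin has spectral gap at least $1$. So ${\rm Var}(H|x')$ is at most $C$ times the conditional Dirichlet form of the two spins, which bounds the last term on the left of (\ref{eq:cmp}).

The first two $z_j$-derivatives of $V_\sigma$ are $O(|d_j|+1/n)$. Hence $|\nabla V_\sigma|\leq C$ and $|\partial_i^2V_\sigma|\leq Cn^{-1/2}$. The numbers $\epsilon_i=\max_\sigma|V_\sigma(x'^i)-V_\sigma(x')|$ therefore satisfy $\sum_i\epsilon_i^2\leq C$. Since $\pi(\sigma|x'^i)/\pi(\sigma|x')=1+O(\epsilon_i)$,
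\[
(\bar H(x'^i)-\bar H(x'))^2\leq C\sum_\sigma\pi(\sigma|x')\big(H(\sigma,x'^i)-H(\sigma,x')\big)^2+C\epsilon_i^2{\rm Var}(H|x').
\]
Multiply by $r_i'\leq\min\{1,Cr_i\}$, sum over $i$, and use $\bar W\geq c$. This proves (\ref{eq:cmp}).

In particular, $\mE'\bar H^2\leq C\mE'\bar W\bar H^2\leq CN$. Set $\tilde f=p'(h_1)p'(h_2)$. By (\ref{eq:W0}), the $\sigma$-averages of $fW$ and of $W$ are within $Cn^{-1/2}$, in $L^2(\mQ')$, of $\tilde f$ and of $p(h_1)p(h_2)$ respectively. For rows they are equal to them. Consequently,
\begin{equation}\label{eq:N1}
N\leq\mE'\tilde f\bar H+C\sqrt{N/n}.
\end{equation}

\subsection{One cavity step}

Let $\phi=P'_{\lambda'}\tilde f$ and $N'=\mE'\tilde f\phi=\mE'\phi^2+\lambda'\mE'\cE'(\phi)$. Since $\tilde f=\phi+\lambda'L'\phi$, (\ref{eq:cmp}) gives
\begin{equation}\label{eq:N2}
\mE'\tilde f\bar H=\mE'\phi\bar H+\lambda'\mE'\cE'(\phi,\bar H)\leq\mE'\phi\bar H+C\sqrt{N'N/\Lambda}.
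\end{equation}

\step{Moments of $\phi$}

The cavity chain does not depend on $b_1,b_2$, so we can integrate over them first. Expand in the off-diagonal covariances and use $\mE p'=0$. For vectors $v^1,\dots,v^4$ this gives
\[
\mE_b\prod_{a\leq2}p'(b^Tv^a)=p_2^2\langle v^1,v^2\rangle+O(\langle v^1,v^2\rangle^2),\qquad\mE_b\prod_{a\leq4}p'(b^Tv^a)=O\Big(\max_{a\neq a'}\langle v^a,v^{a'}\rangle^2\Big).
\]
Squaring these and using (\ref{eq:psd}), we find
\begin{equation}\label{eq:N3}
N'\leq p_2^4M'+C\mE'|R|^3,\qquad\mE'\phi^4\leq C\mE'R^4\leq C\mE'|R|^3.
\end{equation}

\step{Changing the measure}

The bound $\mE'\bar H^2\leq CN$ loses a constant factor, which we now remove. Fix $\eta_0>0$. Let $0\leq p_0\leq p$ be bounded and smooth, with $\mE p_0'(h)=0$ and $(\mE p_0(h))^2\geq1-\eta_0/3$. For rows take $p_0=p$, and for columns take an even truncation of $p$. Put
\[
W_1=\min\{\bar W,\sup p_0^2\},\qquad{\mathcal B}=\{P'_{\lambda'}W_1\geq1-\eta_0\}.
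\]
Then $W_1\geq p_0(h_1)p_0(h_2)-|\bar W-p(h_1)p(h_2)|$. Since $\mE p_0'=0$, the variance of $P'_{\lambda'}(p_0(h_1)p_0(h_2))$ over $b_1,b_2$ has mean at most $CM'$, again by (\ref{eq:psd}). Chebyshev's inequality gives
\[
\mQ'({\mathcal B}^c)\leq C(M'+1/n).
\]
On the other hand, reversibility, (\ref{eq:spec}), and (\ref{eq:cmp}) give
\[
(1-\eta_0)\mE'\bar H^2{\bf 1}_{\mathcal B}\leq\mE'W_1(x')\bar H(S')^2\leq\big(\sqrt N+C\sqrt{N/\Lambda}\big)^2.
\]
Bound $\mE'\phi\bar H$ by Cauchy--Schwarz on ${\mathcal B}$ and by H\"older's inequality on ${\mathcal B}^c$. Insert the result into (\ref{eq:N1}) and (\ref{eq:N2}), and divide by $\sqrt N$. For $\Lambda$ large in terms of $\eta_0$,
\[
\sqrt N\leq(1+2\eta_0)\sqrt{N'}+C\big(\mE'\phi^4\,(M'+1/n)\big)^{1/4}+C/\sqrt n.
\]
By Proposition \ref{prop:large}, $\mE'|R|^3\leq\eta_1(M'+1/n)$ for any given $\eta_1>0$, once $C'$ is large. Use (\ref{eq:N3}), and choose first $\eta_0$ and then $\eta_1$ small. This proves (\ref{eq:step}).

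\begin{proposition}\label{prop:small}
Let $\varphi$ be admissible and $\alpha<\ale$. There are $C,C'$ such that $M_{l,n}(\lambda)\leq C/n$ for all $l\leq\alpha n$ and $\lambda\geq n^{C'}$.
\end{proposition}
\begin{proof}
By (\ref{eq:cond}) we can fix $\eta$ with $\gamma=(1+\eta)\alpha^2(c_2^4+\eta)<1$. Apply (\ref{eq:exch}) and (\ref{eq:step}) to columns and then to rows. For $\lambda$ above a fixed power of $n$,
\[
M_{l,k}(\Lambda^2\lambda)\leq\gamma M_{l-2,k-2}(\lambda)+C/n.
\]
If $l<2$, the first term on the right is absent, because $\hat M\leq C/n$. Iterate at most $\lceil\log n/\log(1/\gamma)\rceil$ times and use $M\leq1$. The factors $\Lambda^2$ multiply to a power of $n$.
\end{proof}

\section{Sampling below the threshold}\label{sec:below}

We now return to a Gaussian matrix $A$, with law $\mP$ and rows $a_j$. Let $Z_l$ and $\pi_l$ refer to its first $l$ rows, and take $\lambda=n^{C'}$ from Proposition \ref{prop:small}. The algorithm is Rosenbluth's growth scheme \cite{RR55}, a relative of annealed importance sampling \cite{Neal01}. One \emph{pass} starts from a uniform $x^{(0)}$ and, for $l=0,\dots,m-1$, does the following.
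\begin{enumerate}
\item Draw $S^1,\dots,S^n$ independently from $P_\lambda(x^{(l)},\cdot)$, using the first $l$ rows only.
\item Set $Y_l=\frac1n\sum_b\varphi(a_{l+1}^TS^b)$.
\item Choose $x^{(l+1)}=S^b$ with probability proportional to $\varphi(a_{l+1}^TS^b)$.
\end{enumerate}
The weight of the pass is $Y=Y_0\cdots Y_{m-1}$. The algorithm makes $n$ independent passes and returns one of their endpoints, chosen with probability proportional to its weight. It also returns the average weight $\hat Z$. Its expected number of arithmetic operations and evaluations of $\varphi$ is polynomial in $n$.

\step{The weights}

Since $P_\lambda$ preserves $\pi_l$, induction gives, for every $f$,
\begin{equation}\label{eq:unb}
\mE[Y_0\cdots Y_{l-1}f(x^{(l)})\,|\,A]=Z_l\pi_l(f).
\end{equation}
In other words, after reweighting by $Y_0\cdots Y_{l-1}$, the first $l$ rows and $x^{(l)}$ have exactly the planted law. This is why equilibrium estimates suffice.

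Over the fresh row $a_{l+1}$, the variable $Y_l$ has mean $1$. By (\ref{eq:adm}) and the Hermite expansion, two configurations with overlap $R$ satisfy
\begin{equation}\label{eq:herm}
\mE_a\varphi(a^Tx)\varphi(a^T\tilde x)=1+\tfrac12c_2^2R^2+O(|R|^3),\qquad\mE_a\varphi(a^Tx)\varphi(a^T\tilde x)\leq1+R^2{\rm Var}\,\varphi(g).
\end{equation}
Using $\log Y_l\leq Y_l-1$, (\ref{eq:psd}), and Proposition \ref{prop:small}, we get
\begin{equation}\label{eq:KL}
\mE Y\log Y\leq\sum_{l<m}\mE\,Y_0\cdots Y_{l-1}(Y_l-1)^2\leq C\sum_{l<m}\Big(\frac1n+M_{l,n}(\lambda)\Big)\leq C.
\end{equation}

\step{The partition function}

We show that $\log Z$ is tight under $\mP$. Let $R$ be the overlap of two independent draws from $\pi_l$, and set
\[
\Xi_l=Z_l^2\pi_l^{\otimes2}\big(e^{\theta nR^2}{\bf 1}_{|R|\leq\eta}\big).
\]
For uniform spins, $\sqrt nR$ is $1$-subgaussian. So (\ref{eq:herm}) and $\alpha c_2^2<1$ give $\mE\Xi_l\leq C$ when $\theta$ and $\eta$ are small. By Jensen's inequality,
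\[
\theta n\,\pi_l^{\otimes2}(R^2{\bf 1}_{|R|\leq\eta})\leq\log(1+\Xi_l/Z_l^2)\leq\Xi_l+2(\log Z_l)_-.
\]
Let $\tau$ be the first $l$ with $Z_l<1/n$. On $\{\tau>l\}$ we have $\mP\leq n\mQ$. Proposition \ref{prop:large} with $\lambda\to\infty$ then gives $\mE{\bf 1}_{\tau>l}\pi_l^{\otimes2}(|R|>\eta)\leq1/n$.

Given the first $l$ rows, the ratio $Z_{l+1}/Z_l$ is bounded below, has mean $1$, and has variance at most $C\pi_l^{\otimes2}(R^2)$. Set $D_l=-\mE\log Z_{l\wedge\tau}$, and note that $\mE(\log Z_{l\wedge\tau})_-\leq D_l+1$. The above estimates give
\[
D_{l+1}\leq D_l+C(D_l+1)/n.
\]
Thus $\mE|\log Z_{m\wedge\tau}|\leq C$ and $\mP(\tau\leq m)\leq C/\log n$, which proves tightness.

\begin{theorem}\label{thm:below}
Let $\varphi$ be admissible and $\alpha<\ale$. Let $\hat\pi_A$ be the output law, given $A$, of the above polynomial time algorithm. Then, in probability,
\[
\|\hat\pi_A-\pi_A\|_{TV}\to0\qquad\mbox{and}\qquad\hat Z/Z\to1.
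\]
The entropy of $\hat\pi_A$ is $n(\log2-\alpha\mE\varphi(g)\log\varphi(g)+o(1))$ with high probability.
\end{theorem}
\begin{proof}
Let $X=Y/Z$ and ${\mathcal K}=\mE[X\log X|A]\geq0$. By (\ref{eq:KL}), $\mE Z{\mathcal K}=\mE Y\log Y-\mE Z\log Z\leq C$. Since $\log Z$ is tight, so is ${\mathcal K}$.

We finish as in \cite{CD18}. Condition on $A$. Then $\mE X{\bf 1}_{X>\sqrt n}\leq2({\mathcal K}+1)/\log n$, while $X{\bf 1}_{X\leq\sqrt n}$ has second moment at most $\sqrt n$. By (\ref{eq:unb}), for any set $T$ the average of $X{\bf 1}_T(x^{(m)})$ over the $n$ passes is within
\[
\epsilon_n=n^{-1/4}+4({\mathcal K}+1)/\log n
\]
of $\pi_A(T)$ in $L^1$. Applying this to $T$ and to the whole cube gives $|\hat\pi_A(T)-\pi_A(T)|\leq2\epsilon_n$ and $\mE[|\hat Z/Z-1|\,|A]\leq\epsilon_n$.

Under $\mQ$ the entries of $Ax$ are i.i.d. with density $\varphi$ relative to ${\mathcal N}(0,1)$. Tightness of $\log Z$ transfers their law of large numbers to $\mP$, which gives the entropy of $\pi_A$. A vanishing total variation distance changes the entropy by $o(n)$.
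\end{proof}

\section{Local entropy breakdown above the threshold}\label{sec:above}

Let $\alpha>\ale$. The smooth function $\Gamma=F^{-1}/I$ tends to infinity at $1$. By Sard's theorem it has a regular value $\bar\alpha\in(\ale,\alpha)$. Let $q$ be the largest solution of $\Gamma(q)=\bar\alpha$, so that $\Gamma'(q)>0$, and put $r=\bar\alpha I(q)=F^{-1}(q)$. Let $\bar A$ consist of the first $\bar m=\lfloor\bar\alpha n\rfloor$ rows of $A$.

With $\omega$ and $h$ as in Section \ref{sec:cav}, let $\nu_c$ be the law of $\tanh h_r$, and let $\nu_r$ be the law of
\[
\omega_q+(1-q)\psi'_{1-q}(\omega_q)=\mE[\omega_1|\omega_q],
\]
which is an increasing function of $\omega_q$. Call $v\in[-1,1]^n$ an \emph{$\epsilon$-center} of $A$ if the empirical laws of $v$ and $\bar Av$ are within $\epsilon$ of $\nu_c$ and $\nu_r$ in the Wasserstein distance ${\mathbb W}_2$.

Under $\mQ$ we have the representation
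\begin{equation}\label{eq:rep}
\bar Av=\langle v,x\rangle z+B(v-\langle v,x\rangle x).
\end{equation}
Here $x$, $z$, and $B$ are independent, $z$ has i.i.d. entries distributed as $\omega_1$, and $B$ has i.i.d. ${\mathcal N}(0,1/n)$ entries. Below, \emph{overwhelmingly} means with $\mQ$-probability at least $1-e^{-cn}$.

\subsection{Typical configurations have centers}

We use state evolution \cite{BM11,JM13} in the following form. For Lipschitz coordinatewise functions $f_t=f_t(\tilde h^t,x)$ and $g_t=g_t(\tilde\omega^t,z)$, with $f_0=0$ and $\tilde\omega^0=0$, iterate
\[
\tilde h^{t+1}=B^Tg_t-\bar\alpha(\mE g_t')f_t,\qquad\tilde\omega^t=Bf_t-(\mE f_t')g_{t-1}.
\]
The joint empirical laws of finitely many iterates converge in ${\mathbb W}_2$, in probability. In the limit, $(\tilde\omega^t)$ and $(\tilde h^{t+1})$ are centered Gaussian, independent of $z$ and $x$, with covariances $\mE f_sf_t$ and $\bar\alpha\mE g_sg_t$. All expectations refer to this limit, and derivatives are in the first argument.

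Set $q_0=1$, $r_{t+1}=\bar\alpha I(q_t)$, and $q_{t+1}=F(r_{t+1})$, so that $q_t\downarrow q$. Choose
\[
f_t=\tanh(r_tx+\tilde h^t)-q_tx\quad(t\geq1),\qquad g_t=\psi'_{1-q_t}(q_tz+\tilde\omega^t).
\]
If $\mE f_{t-1}f_t=q_t(1-q_{t-1})$, which holds for $t=1$, then the arguments of $g_{t-1}$ and $g_t$ are jointly distributed as $(\omega_{q_{t-1}},\omega_{q_t})$. The martingale property gives $\bar\alpha\mE g_{t-1}g_t=r_{t+1}$. The arguments of $\tanh$ in $f_t$ and $f_{t+1}$ are then distributed as $(h_{r_t},h_{r_{t+1}})$, and so $\mE f_tf_{t+1}=q_{t+1}(1-q_t)$. This closes the induction.

For $v=f_t+q_tx$, (\ref{eq:rep}) now shows that $\bar Av$ has the limiting law of $\omega_{q_t}+(1-q_t)\psi'_{1-q_{t-1}}(\omega_{q_{t-1}})$. Taking $t$ large, we obtain the following with probability tending to one:
\begin{equation}\label{eq:center}
A\mbox{ has an $\epsilon$-center $v$ with }|\langle v,x\rangle-q|\leq\epsilon.
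\end{equation}
The smallest $\epsilon$ for which (\ref{eq:center}) holds is an $O(1)$-Lipschitz function of $A$. Given $x$, the law of $\sqrt nA$ satisfies a dimension free log-Sobolev inequality, being a product of bounded perturbations of Gaussians. So (\ref{eq:center}) holds overwhelmingly for each $\epsilon>0$.

\subsection{Nearby overlaps are forbidden}

\step{A bilinear comparison}

Let $T$ be a finite set of vectors with $\|v\|=\varsigma$, let $\Phi$ be $1$-Lipschitz, and let ${\bf g},{\bf h}$ be standard Gaussian vectors. Then
\begin{equation}\label{eq:gordon}
\mE\max_{v\in T}\Phi(Bv)\leq\mE\Phi(\varsigma{\bf h})+\sqrt n\,\mE\max_{v\in T}\langle{\bf g},v\rangle.
\end{equation}
This is a form of the unlifted comparison of \cite{Gor85,Sto25a}. For related uses see \cite{MZ22,Cel24}. To check it, take $\Phi$ smooth, put $\zeta_v=\sqrt tBv+\sqrt{1-t}\,\varsigma{\bf h}$, and consider
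\[
\beta^{-1}\mE\log\sum_{v\in T}\exp\beta\big(\Phi(\zeta_v)+\sqrt{(1-t)n}\langle{\bf g},v\rangle\big).
\]
By Gaussian integration by parts, its $t$-derivative is $-\beta/2$ times the two-replica average of
\[
(\varsigma^2-\langle v,\tilde v\rangle)\big(1-\nabla\Phi(\zeta_v)^T\nabla\Phi(\zeta_{\tilde v})\big)\geq0.
\]
Letting $\beta\to\infty$ proves (\ref{eq:gordon}), which extends to bounded $T$ by approximation.

Let $A_\rho=\rho A+\sqrt{1-\rho^2}\tilde A$, with $\tilde A$ an independent Gaussian matrix. It satisfies (\ref{eq:rep}) with $z$ replaced by $z_\rho$, whose entries are distributed as $\rho\omega_1+\sqrt{1-\rho^2}g$. Define
\[
\Omega_s=s\omega_1+\sqrt{q-s^2}g,\qquad d(s)={\mathbb W}_2(\nu_r,\Omega_s),\qquad V(\theta)=\max\mE X(g+\theta\xi),
\]
where the maximum is over all couplings with $X\sim\nu_c$.

Fix $a$ near $q$. Let $T$ consist of the vectors $v-\langle v,x\rangle x$, rescaled to norm $\sqrt{q-a^2}$, where $|\langle v,x\rangle-a|\leq\epsilon$ and the empirical law of $v$ is $\epsilon$-close to $\nu_c$. Let $\Phi(\zeta)$ be $\sqrt{\bar m}$ times the ${\mathbb W}_2$ distance between $\Omega_{\rho a}$ and the empirical law of $az_\rho+\zeta$.

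Overwhelmingly, the empirical laws of $x$ and $z_\rho$ are $\epsilon$-close to their limits and $\|B\|_{op}\leq C$. Writing $\langle{\bf g},v\rangle=\langle{\bf g}+\theta x,v\rangle-\theta\langle x,v\rangle$, we bound the right side of (\ref{eq:gordon}) by $\sqrt n(V(\theta)-\theta a+O(\epsilon))$. Suppose that, for some $\theta$,
\begin{equation}\label{eq:viol}
\sqrt{\bar\alpha}\,d(\rho a)>V(\theta)-\theta a.
\end{equation}
Gaussian concentration then shows that, for small $\epsilon$, overwhelmingly $A_\rho$ has no $\epsilon$-center with $|\langle v,x\rangle-a|\leq\epsilon$.

\step{Expanding the two sides}

Under the unweighted Gaussian law, $\Omega_s$ has variance $q$ and covariance $s$ with $\omega_1$. Differentiating in this covariance shows that the weighted law of $\Omega_s$ is transported by the velocity field
\[
U_s(y)=\psi'_{1-s^2/q}(sy/q),\qquad\mE U_s(\Omega_s)^2=I(s^2/q).
\]
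Its flow consists of increasing maps, and monotone couplings are optimal. Coupling all $\Omega_s$ by the flow, we get
\[
d(s)=\Big\|(1-q)U_q(\Omega_q)+\int_s^qU_t(\Omega_t)dt\Big\|_{L^2}.
\]
The vector inside the norm makes an angle $O(|s-q|)$ with $U_s(\Omega_s)$. Therefore
\begin{equation}\label{eq:d}
\sqrt{\bar\alpha}\,d(q)=(1-q)\sqrt r,\qquad d'(s)=-\sqrt{I(s^2/q)}+O((s-q)^2).
\end{equation}

Likewise, $y_\theta=g+\theta\xi$ is transported by the velocity field $\tanh(\theta y)$, whose second moment is $F(\theta^2)$. Coupling by this flow, we have $V(\theta)=\mE Xy_\theta$ with $X=\tanh(\sqrt ry_{\sqrt r})$. The same consideration of angles gives
\[
V(\sqrt r)=\sqrt r,\qquad V'(\theta)=\sqrt{qF(\theta^2)}+O((\theta-\sqrt r)^2).
\]
Choose $\theta(a)=\sqrt{F^{-1}(a^2/q)}$, and let $E(a)=\sqrt{\bar\alpha}\,d(a)-V(\theta(a))+a\theta(a)$. Then $E(q)=0$ and
\[
E'(a)=\sqrt{F^{-1}(a^2/q)}-\sqrt{\bar\alpha I(a^2/q)}+O((a-q)^2).
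\]
Since $\Gamma'(q)>0$, the function $E$ has a strict local minimum at $q$. By (\ref{eq:d}), $d$ is strictly decreasing near $q$. Hence there is $\eta\in(0,q)$ such that
\begin{equation}\label{eq:range}
\mbox{(\ref{eq:viol}) holds whenever}\quad|a-q|\leq\eta,\quad1-\eta\leq\rho\leq1,\quad(a,\rho)\neq(q,1).
\end{equation}

Following \cite{EMS22}, an algorithm ${\mathcal A}$ with an independent seed $\varpi$ is \emph{stable} if
\[
\lim_{\rho\uparrow1}\limsup_n\mE\|{\mathcal A}(A,\varpi)-{\mathcal A}(A_\rho,\varpi)\|^2=0.
\]
On the cube, ${\mathbb W}_2$ is taken with respect to $\|\cdot\|$.

\begin{theorem}\label{thm:above}
Let $\varphi$ be admissible and $\alpha>\ale$, and assume that $\frac1n\log Z\to0$ in probability. There are $c,\eta>0$ and $0<a_1<a_2$ for which the following hold.

(i) With high probability there are a set ${\mathcal T}$ with $\pi_A({\mathcal T})\geq1-e^{-cn}$ and references $v(x)\in[-1,1]^n$ such that
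\[
\langle v(x),x\rangle>a_2\quad\mbox{and}\quad\langle v(x),\tilde x\rangle\notin[a_1,a_2]\qquad\mbox{for all }x,\tilde x\in{\mathcal T}.
\]
With high probability, the Metropolis chain started from $x\sim\pi_A$ keeps an overlap above $a_2$ with $v(x)$ up to time $e^{cn/2}$.

(ii) For each $\rho\in[1-\eta,1)$, with high probability ${\mathbb W}_2(\pi_A,\pi_{A_\rho})\geq\eta/3$. Hence no stable algorithm samples $\pi_A$ with vanishing ${\mathbb W}_2$ error.
\end{theorem}
\begin{proof}
The law of $A$ under $\mQ$ has density $Z$. So, with high probability under $\mP$, a property of $(A,x)$ that holds overwhelmingly fails only on a set of exponentially small $\pi_A$-mass. Also, by compactness, one $\epsilon$ works in (\ref{eq:range}) for fixed $\rho$ and any compact set of allowed $a$. We take $\epsilon<\eta/2$.

For (i), set $\rho=1$, $a_1=q-\eta$, and $a_2=q-\eta/2$. Let ${\mathcal T}$ be the set of $x$ that satisfy (\ref{eq:center}), with center $v(x)$, and whose overlap with every $\epsilon$-center avoids $[a_1,a_2]$. The stationary chain makes $O(ne^{cn/2})$ attempts, so with high probability it never leaves ${\mathcal T}$. Single flips cannot cross the gap.

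For (ii), a typical $\tilde x\sim\pi_{A_\rho}$ has an $\epsilon$-center $v$ of $A_\rho$ with $|\langle v,\tilde x\rangle-q|\leq\epsilon$. A typical $x\sim\pi_A$ has $|\langle v,x\rangle-q|>\eta$ for all such centers. So $\|x-\tilde x\|\geq\eta/2$ for every typical pair. The claim about stable algorithms follows from the triangle inequality.
\end{proof}

\section{Practical consequences}\label{sec:prac}

For $\alpha<\ale$, a gap as in Theorem \ref{thm:above}(i) cannot occur. It would keep two independent runs positively correlated, contrary to Proposition \ref{prop:small} and the tightness of $\log Z$. Within the annealed phase, $\ale$ is therefore the exact density at which the LE of typical configurations breaks down. This LE differs from the one maximized over references in \cite{Sto25a,Sto25b}. Here it is the weight $\varphi$ that selects an atypical region.

The hypothesis of Theorem \ref{thm:above} holds when $2\alpha{\rm Var}\,\varphi(g)<1$. Indeed, (\ref{eq:herm}) then gives $\mE Z^2=O(1)$, and $\frac1n\log Z$ concentrates. Now let $\varphi$ approach the normalized indicator of $[-\kappa,\kappa]$. Its variance stays bounded, while $I(q)$ approaches a function of order $(1-q)^{-1/2}$ near $1$. Since $F^{-1}(q)=O(\log\frac1{1-q})$, we get $\ale\to0$. The range of Theorem \ref{thm:above} is thus nonempty for sharp walls. This agrees with \cite{EG24}, where sampling the uniform measure on solutions is shown to be hard for stable algorithms at every density.

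Reweighting has been used in physics to delay the dynamical transition \cite{BRS19}, and for perceptrons in \cite{DSBL25}. For the search problem, the thresholds of Lipschitz algorithms were recently determined in \cite{HSS26,ZS26}. Those results concern finding one solution. Theorem \ref{thm:below} also gives an explicit lower bound on \emph{how many} exact solutions can be reached.

\begin{corollary}
Let ${\mathcal J}=[-\kappa,\kappa]$, or ${\mathcal J}=[\kappa,\infty)$ with $\kappa<0$. Let $\varphi\geq0$ be smooth, be compactly supported in the interior of ${\mathcal J}$, and satisfy (\ref{eq:adm}). Let $\alpha<\ale(\varphi)$ and $\epsilon>0$. Then a polynomial time algorithm outputs, with high probability, $x\in\{\pm1\}^n$ with $Ax\in{\mathcal J}^m$. With high probability its output entropy, given $A$, is at least $n(\log2-\alpha\mE\varphi(g)\log\varphi(g)-\epsilon)$.
\end{corollary}
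\begin{proof}
The weight $(1-\epsilon')\varphi+\epsilon'$ is admissible, and by convexity it has smaller $I$ and smaller $\mE\varphi\log\varphi$. Reserve $\lfloor\beta n\rfloor$ columns, with $\beta$ small, and apply Theorem \ref{thm:below} with this weight to the others. This gives the entropy bound. We repair the violated constraints by multiscale majority, as in \cite{KR98,ALS22}.

Let ${\mathcal J}_t$ be the set of points at distance at least $\delta2^{-t/4}$ from the complement of ${\mathcal J}$, with $\delta$ chosen so that ${\mathcal J}_0$ contains the support of $\varphi$ and hence $0$. Stage $t\geq1$ uses $n_t=\lfloor2^{-t}\beta n\rfloor$ fresh columns $B$. Let $y$ be the vector from the current margins to their projection on ${\mathcal J}_t^m$, and let $e$ be its direction (arbitrary if $y=0$). We maintain $|y|\leq n_t/(2\sqrt n)$, which holds at $t=1$ when $\epsilon'$ is small in terms of $\beta$.

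The $\ell_1$ norm of $B^Te$ is about $n_t\sqrt{2/(\pi n)}$. So signs $x$ chosen greedily from $B^Te$ achieve $e^TBx=|y|+O(\log n/\sqrt n)$. The part of $Bx$ orthogonal to $e$ is a centered Gaussian vector with covariance at most $\beta2^{-t}{\rm Id}$. The next $y$ therefore satisfies
\[
\mE|y|^2\leq Cm\beta2^{-t}\exp(-c\delta^22^{t/2}/\beta)\leq n_{t+1}^2/(16n)
\]
for small $\beta$, and Gaussian concentration preserves the invariant.

Stop after stage $t=\lceil8\log_2\log n\rceil$ and set the remaining spins to $1$. The uncorrected noise in every row is $O(2^{-t/2}\sqrt{\log n})=o(2^{-t/4})$, so all constraints hold.
\end{proof}

\section{Conclusion}

The large deviation machinery of \cite{Sto25a} was motivated by the belief that local entropy marks the limits of efficient algorithms. For binary perceptrons with admissible weights we proved a sampling version of this belief. Up to the explicit density $\ale$, Metropolis runs suffice to sample in total variation and to count approximately in polynomial time. Beyond it, within the annealed phase, the LE of typical configurations has a gap, and both the Metropolis chain and stable samplers fail.

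Three limitations remain. The balance condition excludes the asymmetric perceptron with $\kappa\geq0$. The degree of the polynomial is not explicit. Finally, Theorem \ref{thm:above} does not rule out unstable polynomial time algorithms above $\ale$.

\end{document}
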